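# What Source-Conditioned Flow Matching Generates

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Yin, Cao, Fan and Liu study a flow matching model whose velocity network also receives the source point $x_0$. Its regression target is $(x-x_0)/\tau$ for every data distribution, and every ray from $x_0$ solves the associated ODE. We determine which ray a trained network selects. For two-layer ReLU networks with a large bias input, trained by gradient descent in the kernel regime, we identify the large-sample limit of the sampler in every dimension $d$. The limit has a phase transition at weight decay of order $n^{-(d+2)/(d+1)}$. Above this level the output is a function of the source. At or below it, the output is random given the source, although the sampler injects no noise, and its law is that of a trajectory of a polyharmonic spline fitted to a Poisson process. The velocity field is learned consistently in both regimes, but in neither is the sampler consistent in general.

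## 1 Introduction

Flow matching (Lipman et al., 2023; Liu et al., 2023) fits a velocity field by least squares and draws samples by integrating it. He et al. (2026) follow this procedure from gradient descent through to the generated distribution. Their network has a distinctive input: it sees the source point $x_0$ along with the state $x$ and the time $\tau$. For the linear schedule used in their experiments, the field to be learned is

$$
v(x,\tau,x_0)=\frac{x-x_0}{\tau}. \tag{1}
$$

The data distribution does not appear in (1). Moreover, every ray $x_\tau=x_0+\tau c$ solves $\dot x_\tau=v(x_\tau,\tau,x_0)$. A trained network is Lipschitz, so it selects one trajectory for each $x_0$. Whatever the sampler knows about the data must therefore be stored in the way the network fails to fit (1). This raises three questions.

1. *Where does the trained network differ from (1)?*
2. *Which ray does it select as the sample size $n$ grows?*
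3. *Do the selected rays reproduce the data distribution?*

**Contributions.**

1. We show that the mismatch is confined to an initial time layer. Without weight decay, its length is of order $n^{-1/(d+1)}$.
2. We prove that the network, magnified in this layer, converges to the unique stationary solution of a cell problem. This identifies the limit of the sampler, for Euler's method and for the exact ODE.
3. We locate the critical weight decay. Above it, one ray is selected. At or below it, the selected slope has full support, and its randomness comes from the training sample.
4. We give a coupling on which the sampler is inconsistent in every regime. For the coupling of He et al. and training to interpolation, it is inconsistent on a dense set of Gaussian mixtures.

**Organization.** Section 2 describes earlier work. Section 3 sets up the model and states the theorems, Section 4 gives two examples, and Section 5 lists limitations. The proofs of the theorems are in Appendices A–E.

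## 2 Related Works

**Guarantees for trained flow models.** The closest work is He et al. (2026). Their sampling proof treats (1) as Lipschitz, whereas its Lipschitz constant in $x$ is $1/\tau$. Anand et al. (2026) prove an $n^{-1/d}$ Wasserstein rate, for $d>4$, for networks trained by gradient descent without source conditioning. They also show that a bias-free network can have small training loss and large sampling error when $d$ is proportional to $n$. Zhou (2026) constructs accurate fields whose Euler samplers converge weakly but not in Wasserstein distance. In our setting $d$ is fixed, the field is the one produced by training, and we identify the weak limit, which is in general the wrong law.

**Flows conditioned on their starting point.** De Bortoli et al. (2023) show that conditioning the drift on $x_0$ preserves the coupling when the bridge has positive noise. Deterministic flows out of a point are known to be singular at time zero (Albergo et al., 2023). Castro-Macías et al. (2026) observe that, for the linear interpolant, the target enters such a flow only through its initialization at a positive time. These works concern exact fields. We know of no earlier result identifying the solution that a fitted field selects.

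**Selection in singular ODEs.** A vanishing random perturbation of an ill-posed ODE can leave a random limit (Bafico and Baldi, 1982). This is called spontaneous stochasticity (Drivas et al., 2020). Here the perturbation is the estimation error. Nakkiran and Bansal (2020) conjecture a related effect for classifiers, namely that interpolation makes them behave like conditional samplers.

**Wide networks and splines.** We use the neural tangent kernel (Jacot et al., 2018) and the splines of Duchon (1977); see Bach (2023) for links between wide networks and splines. Several tools are adapted from other work:

- comparison with bump functions in odd dimension (Rakhlin and Zhai, 2019);
- Sobolev bounds for functions with scattered zeros (Narcowich et al., 2005);
- Matveev's localization argument, as presented by Hangelbroek et al. (2010);
- stationary solutions of finite mean energy, as in stochastic homogenization (Papanicolaou and Varadhan, 1981).

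## 3 Major Results

**Notations.** Put $k=d+1$ and $D=2d+1$. A network input is $z=(x,\tau,x_0)\in\mathbb R^D$. We use the coordinates
$$[y,s,u]:=(y+u,\,s,\,y),\qquad\text{so that}\qquad v([y,s,u])=u/s .$$
Cubes are taken in the coordinates $(y,s,u)$. The norm $|\cdot|$, the gradient and the Laplacian refer to the original coordinates. Since $D=2k-1$, there is $\varsigma>0$ such that $\mathcal L=\varsigma(-\Delta)^k$ satisfies $\mathcal L(-|z|)=\delta_0$. We write
$$\langle f,g\rangle=\varsigma\int\nabla^kf\cdot\nabla^kg,\qquad \|f\|^2=\langle f,f\rangle .$$
Functions in $H^k_{\rm loc}(\mathbb R^D)$ are continuous. Constants $C,a>0$ do not depend on $n$.

### 3.1 Preliminaries, Definitions, and Assumptions

#### 3.1.1 Problem Setup

Let $(X_0,X_1)$ be a coupling of the source $\mathbb P_0$ and the target $\mathbb P_1$, and put $V=X_1-X_0$. The training set consists of $n$ independent copies and independent uniform times $\tau_i\in[0,1]$. The inputs are $z_i=[X_{0,i},\tau_i,\tau_iV_i]$ and the labels are $V_i=v(z_i)$.

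**The network.** The network of He et al. has no bias, so it satisfies $f(2z)=2f(z)$. Such a network cannot learn (1).

**Lemma 3.1.** *Suppose that $(X_0,V)$ has a density bounded below near $(0,c)$ for some $c\ne0$. Then there is $a>0$ such that $\mathbb E|f(z_1)-v(z_1)|\ge a$ for every measurable $f$ with $f(2z)=2f(z)$.*

*Proof.* Let $U=\{[y,s,sc']:|y|<r,\ \frac14<s<\frac12,\ |c'-c|<r\}$. For small $r$, the density of $z_1$ is bounded below on $U\cup2U$, and $|v|\ge|c|/2$ on $U$. Since $v(2z)=v(z)$, we have $v(z)=(f-v)(2z)-2(f-v)(z)$. Take norms and integrate over $U$. ∎

*Remark 1.* The lemma applies when $X_1$ is uniform on a centered ball and $X_0=X_1+\xi$ with $\xi$ standard Gaussian. Hence the $\sqrt{d\log(n/\delta)/n}$ rate in Theorem 3.3 of He et al. cannot hold as stated.

We therefore append a constant input $B$ and keep their initialization:
$$f_\theta(z)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma\big(w_r^\top(z,B)\big),\qquad w_r^{(0)}\sim N(0,\kappa^2\mathrm{Id}),\quad a_r^{(0)}\sim N(0,\mathrm{Id}).$$
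Here $\sigma$ is the ReLU. Both layers are trained by $T$ gradient steps of size $\eta$ on
$$\frac1n\sum_{i=1}^n|f_\theta(z_i)-V_i|^2+\frac{\lambda B}{2\pi}\,|\theta-\theta^{(0)}|^2 .$$
We call $\lambda\ge0$ the weight decay. The objective of He et al. is the case $\lambda=0$.

**The kernel regime.** Define the spline
$$
f_n(z)=\alpha_0-\sum_{i=1}^n\alpha_i|z-z_i|,\qquad \sum_{i=1}^n\alpha_i=0,\qquad f_n(z_i)+n\lambda\alpha_i=V_i . \tag{2}
$$
The coefficients exist and are unique, because the matrix $(-|z_i-z_j|)$ is positive definite on vectors with zero sum (Micchelli, 1986).

**Lemma 3.2.** *Fix $n$, $\lambda$ and $\delta>0$. Choose in turn $B$ large, $\eta$ small, $T$ large, $\kappa$ small and $m$ large. Then, with probability at least $1-\delta$,*
$$\sup_{|z|\le1/\delta}|f_{\theta^{(T)}}(z)-f_n(z)|\le\delta .$$

By the *kernel regime* we mean these choices, with $\delta=\delta_n\to0$ sufficiently fast.

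**The sampler.** Let $\Pi$ be the projection onto the ball $\{|c|\le M\}$. Draw a fresh $Y\sim\mathbb P_0$ and integrate
$$\dot x_\tau=\Pi f_{\theta^{(T)}}(x_\tau,\tau,Y),\qquad x_0=Y,$$
using $N$ equal Euler steps. The value $N=\infty$ denotes the exact ODE. The output is $\widehat X_1=x_1$. We allow two cases: $0<M<\infty$ with arbitrary $N=N_n$, and $M=\infty$ with fixed finite $N$. The second is the sampler of He et al. before their final truncation.

#### 3.1.2 Assumptions

Call a finite measure $\gamma$ on $\mathbb R^d$ *thick* if, for each $R$, there is $a>0$ such that every ball of radius $r\le1$ with center in $\{|c|\le R\}$ has mass at least $ar^{d+1/2}$. Positive continuous densities are thick. So are some purely atomic measures.

**Assumption 1.** $X_0$ has a bounded density, and $\mathbb E[(1+|X_0|)(1+|V|^4)]<\infty$.

**Assumption 2.** The law of $(X_0,V)$ is $dy\,\gamma_y(dc)$ on $\mathcal O\times\mathbb R^d$ for an open set $\mathcal O$. The map $y\mapsto\gamma_y$ is weakly continuous, and $\gamma_y$ is thick, locally uniformly in $y\in\mathcal O$.

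If $\mathbb P_1$ is thick and has five moments, both assumptions hold for the *noising coupling* $X_0=X_1+\xi$ of He et al. They also hold for the *independent coupling* $X_0=\xi$. With $\varphi$ the standard Gaussian density, $\gamma_y(dc)$ equals $\varphi(c)\mathbb P_1(y+dc)$ and $\varphi(y)\mathbb P_1(y+dc)$, respectively.

**Assumption 3.** We have $\lambda_n\to0$ and $\lambda_nn^{(d+2)/(d+1)}\to\ell\in[0,\infty]$. With
$$\varepsilon_n=\begin{cases}n^{-1/(d+1)},&\ell<\infty,\\ \lambda_n^{1/(d+2)},&\ell=\infty,\end{cases}$$
the rescaled step $q_n=1/(N_n\varepsilon_n)$ converges to some $q\in[0,\infty]$.

Any sequence $(\lambda_n,N_n)$ with $\lambda_n\to0$ has a subsequence of this kind.

### 3.2 Main Theorems

We work in the kernel regime under Assumptions 1–3.

**The Velocity Bound.**

**Theorem 3.3.** *For all $R,\delta>0$ there are $S$ and $C$ such that, for large $n$, with probability at least $1-\delta$,*
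$$|f_{\theta^{(T)}}(x,\tau,Y)-v(x,\tau,Y)|\le C\Big(\frac{\varepsilon_n}{\tau}\Big)^{(2d+3)/4}$$
*whenever $S\varepsilon_n\le\tau\le1-\delta$ and $|x-Y|\le R\tau$.*

In particular, the velocity error at a fresh test input tends to zero in probability.

**The Sampling Limit.** The following problem describes the layer $\tau\lesssim\varepsilon_n$.

**Definition 1 (Cell problem).** Let $\gamma$ be thick with a finite fourth moment. Let $\bar\mu$ be the image of $dy\,ds\,\gamma(dc)$, on $\mathbb R^d\times(0,\infty)\times\mathbb R^d$, under $(y,s,c)\mapsto[y,s,sc]$.

- If $\ell<\infty$, let $\mu$ be a Poisson process of intensity $\bar\mu$, and put $\rho=\ell$.
- If $\ell=\infty$, put $\mu=\bar\mu$ and $\rho=1$.

A field $F\in H^k_{\rm loc}(\mathbb R^D;\mathbb R^d)$ is a *solution* if, for some $A\in L^1_{\rm loc}(\mu)$,
$$
\mathcal LF=A\mu,\qquad F+\rho A=v\quad\mu\text{-a.e.} \tag{3}
$$
Its cost on a set $U$ is
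$$\mathcal E_F(U)=\int_U|\nabla^kF|^2+\int_U|F-v|^2d\mu .$$
A random solution is *stationary* if the law of $(\mu,F)$ is invariant under translations of $y$ and $\mathbb E\,\mathcal E_F(|y|<1)<\infty$.

For $\ell=0$, equation (3) describes a polyharmonic spline that interpolates $v$ at the Poisson points. The rescaled sampler is
$$
u'(s)=\Pi F([0,\underline s,u(\underline s)]),\qquad u(0)=0, \tag{4}
$$
where $\underline s=q\lfloor s/q\rfloor$. We set $\underline s=s$ if $q=0$ and $\underline s=0$ if $q=\infty$.

**Theorem 3.4.**

*(a) The cell problem has a unique stationary solution $F$. It is a function of $\mu$ and is locally Lipschitz. The limit $\Gamma=\lim_{s\to\infty}u(s)/s$ exists almost surely. Denote its law by $\mathsf Q(\gamma)=\mathsf Q_{\ell,q,M}(\gamma)$.*

*(b) The law of $(Y,\widehat X_1)$ given the trained network converges weakly, in probability, to the law of $(Y,Y+\Gamma)$, where $\Gamma$ has conditional law $\mathsf Q(\gamma_y)$ given $Y=y$.*

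*Remark 2.* For fixed $N$, the proof shows that $\widehat X_1=Y+\Pi f_{\theta^{(T)}}(Y,0,Y)+o_{\mathbb P}(1)$. Only the first evaluation of the network matters, and it occurs where (1) is undefined.

**The Phase Transition.**

**Theorem 3.5.** *Let $\gamma$ be as in Definition 1.*

*(a) If $\ell=\infty$, then $\mathsf Q(\gamma)$ is a point mass. It equals $\delta_0$ if $\gamma$ is symmetric under $c\mapsto-c$.*

*(b) If $\ell<\infty$, then the support of $\mathsf Q(\gamma)$ is all of $\{|c|\le M\}$, and $\mathsf Q(\gamma)$ is not purely atomic.*

*Remark 3.* For each $n$, the trained sampler is a continuous deterministic map. In case (b) these maps oscillate on the scale $n^{-1/(d+1)}$ and converge only to a Markov kernel. Weight decay above the critical order removes all of this conditional diversity, while Theorem 3.3 continues to hold.

**Inconsistency.** Call the sampler *inconsistent* if, for some $a>0$, the law of $\widehat X_1$ given the network is at $W_1$ distance at least $a$ from $\mathbb P_1$ with probability tending to one.

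**Theorem 3.6.**

*(a) There is a coupling, with $\mathbb P_0$ uniform on a cube and $\mathbb P_1$ sub-Gaussian and absolutely continuous, for which the sampler is inconsistent for all $\ell$, $q$ and $M$. The limit also differs from the law of $X_0+\Pi V$.*

*(b) Let $\ell<\infty$, and use the noising coupling or the independent coupling. The sampler is inconsistent for a $W_1$-dense set of targets, each a sub-Gaussian countable mixture of Gaussians with a common nonsingular covariance.*

*Remark 4.* The last sentence of (a) shows that the failure is not caused by clipping. Our network has a bias and these targets are unbounded, so Theorem 3.6 is not literally a counterexample to Theorem 3.5 of He et al. It shows that repairing the network, so that it does learn the velocity, does not make the sampler consistent.

## 4 Examples

**Adding noise.** Let $X_0$ and $V$ be independent standard Gaussians, so that $\mathbb P_1=N(0,2\,\mathrm{Id})$. Suppose $n^{-(d+2)/(d+1)}\ll\lambda_n\ll1$. Theorems 3.4 and 3.5(a) give $\widehat X_1-Y\to0$ in probability. The velocity is learned consistently, and the sampler returns its input.

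**Two Gaussian components.** The synthetic target and the coupling of He et al. satisfy Assumptions 1 and 2. Take their choices $\lambda=0$ and $N=200$, with $M=\infty$, in our kernel regime. Then the limiting output, given the source point, has support $\mathbb R^d$. Their reported runs use narrow bias-free networks and lie outside this regime.

## 5 Discussion

In source-conditioned flow matching, the sample is decided during a vanishing initial interval, by the interaction between the kernel and the training points with the smallest times.

The results have several limitations. We use the linear schedule and a large bias input, and Lemma 3.2 gives no explicit width. We clip the velocity when the number of steps is unbounded. Thickness excludes bounded displacements. For the noising coupling, we prove inconsistency only when $\ell<\infty$, and only on a dense set of targets. We do not know whether $\mathsf Q(\gamma)$ is ever proportional to $\gamma$.

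## Appendix A. Gradient Descent Analysis

**Proof of Lemma 3.2.** Condition on the training set, whose inputs are almost surely distinct. Write $\bar z=(z,B)$, $\omega=\lambda B/(2\pi)$ and $\xi_r=|a_r^{(0)}|+|w_r^{(0)}|$. All estimates are uniform for $z$ in a fixed ball containing the inputs.

First fix $B,\eta,T,\kappa$ and let $m\to\infty$. The Gaussian contraction inequality gives $\mathbb E\sup_z|f_{\theta^{(0)}}(z)|\le C\kappa$. By induction on $t\le T$, the residuals are $O_{\mathbb P}(1)$ and neuron $r$ moves by at most $O_{\mathbb P}(m^{-1/2})\xi_r$, uniformly in $r$. Its gate at $z$ can therefore change only if $|w_r^{(0)\top}\bar z|\le O_{\mathbb P}(m^{-1/2}\log m)$.

Apply the uniform law of large numbers for half-spaces and slabs, with envelope $C\xi_r^2$. For $\theta',\theta''$ on the segments joining $\theta^{(0)}$ to the iterates, it gives
$$\nabla_\theta f_{\theta'}(z)\nabla_\theta f_{\theta''}(z')^\top=K(z,z')\,\mathrm{Id}+O(\kappa^2)+o_{\mathbb P}(1),\qquad K(z,z')=\bar z\cdot\bar z'\,\frac{\pi-\angle(\bar z,\bar z')}{2\pi}.$$
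The iterates satisfy
$$\theta^{(t)}-\theta^{(0)}=-\frac{2\eta}n\sum_{j<t}(1-2\eta\omega)^{t-1-j}\sum_i\nabla_\theta f_{\theta^{(j)}}(z_i)^\top\big(f_{\theta^{(j)}}(z_i)-V_i\big).$$
Integrate $\nabla_\theta f_\theta(z)$ along the segments. As $m\to\infty$ and then $\kappa\to0$, induction on $t$ gives $f_{\theta^{(t)}}\to\sum_iK(\cdot,z_i)\beta^{(t)}_i$ in probability, where
$$\beta^{(0)}=0,\qquad\beta^{(t+1)}=\beta^{(t)}-\frac{2\eta}n\big((\mathbf K+n\omega)\beta^{(t)}-\mathbf V\big).$$
Here $\mathbf K$ is the kernel matrix and $\mathbf V$ is the vector of labels.

Since $\angle(\bar z,\bar z')=|z-z'|/B+O(B^{-3})$,
$$\frac{2\pi}BK(z,z')=\pi B-|z-z'|+O(1/B).$$
Thus $\mathbf K$ is positive definite for large $B$, and $\beta^{(t)}\to\beta=(\mathbf K+n\omega)^{-1}\mathbf V$ for small $\eta$. Put $\alpha_i=B\beta_i/(2\pi)$ and $\alpha_0=\pi B\sum_{i\ge1}\alpha_i$. These solve an $O(1/B)$ perturbation of the invertible linear system (2), so the predictor tends to $f_n$ as $B\to\infty$. Taking quantiles of the successive data-dependent thresholds makes the choices deterministic. ∎

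The spline $f_n$ is bounded and Lipschitz. By Grönwall's inequality, the samplers driven by $f_n$ and by the network differ by $o_{\mathbb P}(1)$, uniformly in $N$, if $\delta_n\to0$ fast enough. We also take $\delta_n\le\varepsilon_n^{d+1}$. **It therefore suffices to prove the theorems for $f_n$.**

**Lemma A.1.** *For arbitrary labels and every $g\in C_c^\infty$,*
$$\frac1n\sum_i|f_n(z_i)-V_i|^2+\lambda\|f_n\|^2\le\frac1n\sum_i|g(z_i)-V_i|^2+\lambda\|g\|^2 .$$
*If $g$ interpolates the labels, then $\|f_n\|\le\|g\|$, including when $\lambda=0$.*

*Proof.* We have $f_n\in H^k_{\rm loc}$ because $2(k-1)<D$. Since $\sum_i\alpha_i=0$, we also have $\nabla^jf_n=O(|z|^{-j})$ at infinity. As $2k>D$, cutoffs of $f_n$ converge to $f_n$ in $\|\cdot\|$. Hence the identity $\langle f_n,g\rangle=\sum_i\alpha_i\cdot g(z_i)$ extends to $g=f_n$. Expand the squares around $f_n$. The cross terms vanish by (2). ∎

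## Appendix B. Generalization Analysis and Proof of Theorem 3.3

For use in Appendix E, we allow the coupling to depend on $n$ in Appendices B and C. We then require Assumptions 1 and 2 with the same $\mathcal O$ and the same constants. We also require $\gamma^{(n)}_{y_n}\to\gamma_y$ whenever $y_n\to y\in\mathcal O$, for a limiting coupling that satisfies the assumptions. By Scheffé's lemma, the source densities then converge in $L^1$.

Write $\varepsilon=\varepsilon_n$, $\nu=n\varepsilon^{d+1}$ and $\rho_n=\lambda_n\varepsilon^{-d-2}$. Then $\rho_n\to\rho$. Moreover $\nu=1$ if $\ell<\infty$, and $\nu\to\infty$ otherwise. Magnify around the fresh source:
$$F_n(\zeta)=f_n([Y,0,0]+\varepsilon\zeta),\qquad\zeta_i=\frac{z_i-[Y,0,0]}\varepsilon,\qquad\mu_n=\frac1\nu\sum_i\delta_{\zeta_i}.$$
We have $v(\zeta_i)=V_i$. By (2), the pair $(\mu_n,F_n)$ solves (3) with parameter $\rho_n$ and $A(\zeta_i)=\nu\varepsilon\alpha_i$.

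**Lemma B.1.** $\mathbb E\,\mathcal E_{F_n}(|y|<r)\le Cr^d$ *for all $r>0$.*

*Proof.* Let $\psi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Put $b=b(y)=\varepsilon(1+|y|^2)^{1/2}$. Define $g_0=0$ for $\tau\le0$, and otherwise
$$g_0([y,\tau,u])=\frac u\tau\,\psi(\tau/2)\,\psi\Big(\frac{b^3+b|u|^2}{\tau^3}\Big).$$
On its support, $b\le\tau\le2$ and $|u|\le\tau^{3/2}b^{-1/2}$. Hence $g_0\in C_c^\infty$. On this set, derivatives of order $j$ of the cutoffs are $O(\tau^{-j})$, and those of $u/\tau$ are $O((\tau/b)^{1/2}\tau^{-j})$. Therefore
$$\|g_0\|^2\le C\iint_{\tau\ge b}\frac\tau b\,\tau^{-2k}\big(\tau^{3/2}b^{-1/2}\big)^d\,d\tau\,dy\le C\int b^{-d-1}dy\le C\varepsilon^{-d-1}.$$

The residual $R_i=V_i-g_0(z_i)$ satisfies $|R_i|\le|V_i|$, and it vanishes when $\tau_i\ge2b(X_{0,i})(1+|V_i|^2)$. Assumption 1 gives $\mathbb E|R_i|^2\le C\varepsilon$. If $\ell=\infty$, Lemma A.1 now yields
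$$
\mathbb E\|f_n\|^2\le C\varepsilon^{-d-1},\qquad\mathbb E\,\frac1n\sum_i|f_n(z_i)-V_i|^2\le C\varepsilon. \tag{5}
$$

If $\ell<\infty$, let $2r_i$ be the distance from $z_i$ to the nearest other input. The pair $(X_0,\tau)$ has a bounded density, so $\mathbb P(r_i\le t\mid z_i)\le Cnt^{d+1}$. Thus $\mathbb E[r_i^{-1}\mid z_i]\le C/\varepsilon$. Add to $g_0$ a bump of radius $r_i$ and height $R_i$ at each $z_i$. The resulting function interpolates the labels. The bumps have disjoint supports, so their total squared norm is $C\sum_i|R_i|^2/r_i$. Its mean is at most $Cn=C\varepsilon^{-d-1}$, and Lemma A.1 again gives (5).

Finally, $Y$ is independent of the data and lies within $r\varepsilon$ of any given point with probability at most $C(r\varepsilon)^d$. Rescaling multiplies $\int|\nabla^kf_n|^2$ by $\varepsilon$. Hence the expected cost is at most $C(r\varepsilon)^d(\varepsilon^{-d}+n\varepsilon/\nu)\le Cr^d$. ∎

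Say that $\mu$ is *$h$-dense* in a set if every open cube of side $h$ contained in that set has mass at least one. Put
$$\mathcal E^0_g(U)=\int_U|\nabla^kg|^2+\int_U|g|^2d\mu .$$

**Lemma B.2.** *Let $U$ be a bounded connected Lipschitz domain, and let $I\subset U$ be a cube. There are $\theta\in(0,1)$ and $C$ such that, for all $h\ge1$ and $g\in H^k(hU)$,*
$$\sum_{j\le k}h^{2(j-k)}\int_{hU}|\nabla^jg|^2+h^{-1}\sup_{hU}|g|^2\le C\Big(\int_{hU}|\nabla^kg|^2+\sup_{I'}\inf_{I'}|g|^2\Big),$$
*where $I'$ ranges over the cubes of side $\theta h$ in $hI$. If $\mu$ is $\theta h$-dense in $hI$, the right side is at most $C\mathcal E_g^0(hU)$. The same holds for translates.*

*Proof.* By scaling we may take $h=1$. The Poincaré and Sobolev inequalities give a polynomial $P$ of degree less than $k$ with
$$\|g-P\|_{H^k(U)}+\sup_U|g-P|\le C\|\nabla^kg\|_{L^2(U)}.$$
Also $\sup_I|P|\le\sup_{I'}\inf_{I'}|P|+C\theta\sup_I|P|$. Choose $\theta$ small and use the equivalence of norms on polynomials of degree less than $k$. ∎

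Fix $R\ge1$, $r_0>0$ and an exponent $p$. Let $\theta$ be the constant of Lemma B.2 when $U=I$ is the unit cube. Define
$$\Omega_t=\{t/2<s<2t,\ \ |y|,|u|<3Rt,\ \ \varepsilon s<1,\ \ \varepsilon|y|<r_0\},$$
with $\varepsilon=0$ for the cell problem. For an integer $S$, call a solution *$S$-regular* if, for every integer $t\ge S$,
$$\mu\text{ is }\theta\sqrt t\text{-dense in }\Omega_t\qquad\text{and}\qquad\mathcal E_F(|y|<t)\le t^p .$$

Fix an integer $L\ge2$. Apply Lemma B.2 with $h=S$, with $U$ the ball of radius $L$, and with $I$ a small cube around $[0,1,0]$. Since $v$ is bounded on $SI$, an $S$-regular solution satisfies
$$
\|F\|^2_{H^k(|\zeta|<LS)}\le C_{L,p}\,S^{2k+p}, \tag{6}
$$
provided $S$ is large and $\varepsilon S$ is small.

**Lemma B.3.** *Take $p=d+1$. Given $R$ and $\delta$, there are $r_0$ and $S$ such that, for large $n$, the pair $(\mu_n,F_n)$ is $S$-regular with probability at least $1-\delta$. The same $r_0$ and $S$ work for the fit to the first $n'\ge n/2$ points, with $\varepsilon,\nu,\rho_n$ unchanged. Every stationary solution is almost surely $S$-regular for some $S$.*

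*Proof.* Choose $r_0$ so that, with probability at least $1-\delta/2$, the $r_0$-ball around $Y$ lies in a fixed compact subset of $\mathcal O$. Condition on such a $Y$. By thickness, a cube in $\Omega_t$ of side $h=\theta\sqrt t/2$ contains on average at least
$$a\nu h^{d+1}(h/t)^{d+1/2}\ge a'\nu t^{1/4}$$
training points. For large $t$, Chernoff's bound shows that its mass is below one with probability at most $\exp(-a''t^{1/4})$. It suffices to check $O(t^{D/2})$ grid cubes for each $t$, and the resulting failure probabilities are summable.

By Lemma B.1 and Markov's inequality,
$$\mathbb P\big(\mathcal E_{F_n}(|y|<2^{j+1})>2^{j(d+1)}\big)\le C2^{-j},$$
which is also summable.

Deleting at most half of the points changes the mean counts by a factor of at most two, and the comparison functions of Lemma B.1 remain valid. For a stationary solution, use the same estimates and the Borel–Cantelli lemma. ∎

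**Lemma B.4.** *Fix $R,r_0,p,\delta$ and an upper bound on $\rho$. There are $S_0$ and $C$ with the following property. Let $F$ be $S$-regular with $S\ge S_0$, and put $e=F-v$. Suppose that $|y|\le R$, $|u|\le Rs$ and $S\le s\le(1-\delta)/\varepsilon$. Then, on the cube $I$ of side $2\sqrt{\lfloor s\rfloor}$ centered at $[y,s,u]$,*
$$
\int_I|\nabla^ke|^2\le Cs^{-d-2},\qquad\sup_I|e|\le Cs^{-(2d+3)/4}. \tag{7}
$$

*Proof.* Put $t=\lfloor s\rfloor$ and $h=\sqrt t$. Let $I_j$ be the concentric cube of side $2jh$. For small $a$, the cubes with $j\le J=\lfloor a\sqrt t\rfloor$ lie in $\Omega_t\cap\{|y|<t\}$. On them, $|\nabla^iv|\le Ct^{-i}$. Put $E_j=\mathcal E_e^0(I_j)$, so that $E_J\le2t^p+C$.

Take a cutoff $0\le\chi\le1$ that equals $1$ on $I_j$, is supported in $I_{j+1}$, and satisfies $|\nabla^i\chi|\le Ch^{-i}$. Testing (3) with $\chi e$ gives
$$\langle e,\chi e\rangle+\rho\int\chi|A|^2d\mu=-\int\chi e\cdot\mathcal Lv .$$
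Since $e=-\rho A$ holds $\mu$-a.e., the second term controls $\int\chi|e|^2d\mu$. This includes the case $\rho=0$.

Tile $I_{j+1}$ by cubes of side $h$ and apply Lemma B.2 on each. The terms containing derivatives of $\chi$ are bounded by $C(E_{j+1}-E_j)$. The right side is bounded by
$$Ch^kE_{j+1}^{1/2}\,t^{D/2-2k}\le CE_{j+1}^{1/2}\,t^{-(d+2)/2}.$$
Young's inequality gives
$$E_j\le C(E_{j+1}-E_j)+\tfrac12E_{j+1}+Ct^{-d-2}.$$
Hence $E_j\le\vartheta E_{j+1}+Ct^{-d-2}$ for a constant $\vartheta<1$. Iterating,
$$E_1\le\vartheta^{J-1}(2t^p+C)+Ct^{-d-2}\le Ct^{-d-2}.$$
Finally, Lemma B.2 gives $\sup_I|e|^2\le ChE_1$. ∎

Theorem 3.3 follows from Lemmas B.3 and B.4, taking $y=0$ and $s=\tau/\varepsilon$. ∎

## Appendix C. Sampling Analysis and Proof of Theorem 3.4

Every solution of (3) is locally Lipschitz. Indeed, on any ball it is the sum of a polyharmonic function and the convolution of $-|\cdot|$ with a finite measure. Thus (4) has a unique solution.

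**Lemma C.1.** *There is at most one stationary solution, and it is a translation-equivariant function of $\mu$.*

*Proof.* Couple two stationary solutions so that they are conditionally independent given $\mu$. This coupling is stationary. Their difference $G$ satisfies $\mathcal LG=\tilde A\mu$, with $G=-\rho\tilde A$ $\mu$-a.e. Write $w=(s,u)$. Then
$$\mathfrak m(W)=\mathbb E\,\mathcal E^0_G\big([0,1)^d\times W\big)$$
defines a finite measure on $\mathbb R^{d+1}$.

Fix an integer $L$, and let $t$ be a large integer. Put $\chi=\chi_1(y/(Lt))\,\chi_2(w/t)$, where $\chi_1$ cuts off between $|y|_\infty=1$ and $2$, and $\chi_2$ between $|w|=1$ and $2$. For $i\ge1$,
$$|\nabla^i\chi|\le Ct^{-i}\big(\mathbf 1_{t<|w|<2t}+L^{-1}\big).$$

Cut $\{|y|_\infty<2Lt\}$ into cubes of side $t$. We apply Lemma B.2 to their products with $\{t<|w|<2t\}$ and with $\{|w|<2t\}$. These domains are connected because $d+1\ge2$. Each contains a cube of side proportional to $t$ that lies in $\Omega_t$, for a suitable $R=R(L)$. By Lemma B.3, the density hypotheses all hold with probability tending to one as $t\to\infty$. On that event, the identity $\langle G,\chi G\rangle+\rho\int\chi|\tilde A|^2d\mu=0$ gives
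$$\mathcal E^0_G(|y|_\infty<Lt,\ |w|<t)\le C\,\mathcal E^0_G(|y|_\infty<2Lt,\ |w|>t)+\frac CL\,\mathcal E^0_G(|y|_\infty<2Lt),$$
with $C$ independent of $L$ and $t$.

Divide by $(2Lt)^d$. The left side is then dominated by an average of identically distributed integrable variables, so it is uniformly integrable. We may therefore take expectations, discard the exceptional event, and let $t\to\infty$. This yields $\mathfrak m(\mathbb R^{d+1})\le CL^{-1}\mathfrak m(\mathbb R^{d+1})$.

For large $L$ this forces $\mathfrak m=0$, and then $G=0$ by Lemma B.2. Applying the argument to two copies of one solution shows that it is a function of $\mu$. Stationarity makes this function equivariant. ∎

**Lemma C.2.** *The pair $(Y,F_n)$ converges in law to $(Y,F)$, with the topology of locally uniform convergence. Given $Y=y$, the field $F$ is the stationary solution for $\gamma_y$. For two independent fresh sources and one training set, the two pairs converge jointly to independent copies.*

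*Proof.* Lemma B.3 and (6) show that the local $H^k$ norms of $F_n$ are tight. Hence $F_n$ is tight for locally uniform convergence.

View $\mu_n$ as a measure in the variables $(y,s,c)$, tested against bounded continuous functions with bounded support in $(y,s)$. Given $Y=y_0$, its mean is $dy\,ds\,\gamma_{y_0+\varepsilon y}(dc)$ on $0<s<1/\varepsilon$. If $\nu=1$, the Poisson limit theorem shows that $\mu_n$ converges to the measure $\mu$ of Definition 1 for $\gamma_{y_0}$. If $\nu\to\infty$, the law of large numbers does so.

Take a subsequential limit $(Y,\mu,F)$. For every test function $\phi$,
$$\rho_n\int F_n\cdot\mathcal L\phi=\int(c-F_n)\cdot\phi\,d\mu_n .$$
On bounded $(y,s)$-windows, $\mathbb E\int|c|^2d\mu_n$ is bounded, so this identity passes to the limit. For $\rho>0$ the limit is (3).

For $\rho=0$, the limit says that $F=v$ at the atoms of $\mu$. In addition, $\mathcal LF=0$ away from the atoms, because the atoms of $\mu_n$ converge to those of $\mu$. Now $\mathcal LF\in H^{-k}_{\rm loc}$, and the only distributions in this space supported at a point are multiples of a Dirac mass. Thus (3) holds again.

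Lower semicontinuity and Lemma B.1 give finite mean cost. Translating $y$ by $y'$ amounts to replacing $Y$ by $Y+\varepsilon y'$, which changes the law of $Y$ by $o(1)$ in total variation. The limit is therefore stationary given $Y$, and Lemma C.1 identifies it.

Bounded windows around two distinct sources are eventually disjoint. The two limiting measures are thus independent given the sources. Each limiting field is a function of its own source and measure, which proves the last claim. ∎

To obtain existence for a given $\gamma$ of total mass $|\gamma|$, apply Lemma C.2 to the *reference model*. In this model $X_0$ is uniform on a cube of volume $1/|\gamma|$, and $V\sim\gamma/|\gamma|$ is independent of $X_0$. Then $\gamma_y=\gamma$ throughout the cube.

Write $c(s)=u(s)/s$ for the slope of the solution of (4).

**Lemma C.3.** *Let $M<\infty$.*

*(a) Suppose that $q_i\to q$ and that $F_i\to F$ uniformly on $\{y=0,\ 0\le s\le S,\ |u|\le Ms\}$, where $F$ is Lipschitz. Then the solutions of (4) converge uniformly on $[0,S]$.*

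*(b) Let $F$ be $S$-regular as in Lemma B.4, with $R\ge M$ and $\delta\le\frac12$. For $F=F_n$ and step $q_n$, the variation of $c$ on $[2S,1/\varepsilon]$ is at most $CS^{-5/4}+4M\delta$. For the cell problem, its variation on $[2S,\infty)$ is at most $CS^{-5/4}$.*

*Proof.* (a) The trajectories are $M$-Lipschitz, and $\underline s_i\to\underline s$ for almost every $s$. Hence every subsequential limit solves (4), whose solution is unique.

(b) We have $|c|\le M$. Let $e=F-v$, evaluated along the trajectory, and put $c_j=c(jq)$. For $q=0$ and for $0<q<\infty$, respectively,
$$
c'=\frac{\Pi(c+e)-c}s,\qquad\qquad c_{j+1}-c_j=\frac{\Pi(c_j+e)-c_j}{j+1}\quad(j\ge1). \tag{8}
$$
Each numerator has norm at most $\min(|e|,2M)$. The slope is constant during the first Euler step. During step $j\ge1$ it moves monotonically along the segment from $c_j$ to $c_{j+1}$.

A step $j\ge1$ that ends after $2S$ starts after $S$. By (7), $|e|\le Cs^{-5/4}$ from time $S$ to time $(1-\delta)/\varepsilon$. Integrating or summing (8) gives $CS^{-5/4}$. The remaining times contribute at most $2M\delta/(1-\delta)$. If $q=\infty$, the slope is constant. ∎

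**Proof of Theorem 3.4.** Let $M<\infty$. Lemmas B.3 and C.3(b) show that $\Gamma$ exists, which completes (a).

Let $c^{(n)}$ be the slope for $(F_n,q_n)$. Then $\widehat X_1-Y=c^{(n)}(1/\varepsilon)$. By Lemmas C.2 and C.3(a), $(Y,c^{(n)}(2S))$ converges in law to $(Y,c(2S))$. Let $S\to\infty$ and then $\delta\to0$ in Lemmas B.3 and C.3(b). We obtain
$$(Y,\widehat X_1)\to(Y,Y+\Gamma)\quad\text{in law}.$$
The same argument gives joint convergence to independent copies for two fresh sources. Thus, for bounded continuous $\phi$, the conditional expectation of $\phi(Y,\widehat X_1)$ given the training set has the stated limiting mean, and its variance tends to zero. This proves (b).

If $M=\infty$ and $N$ is fixed, then $q=\infty$ and $\Gamma=F(0)$. The first slope $F_n(0)$ is tight. Apply Theorem 3.3 with $R$ large and $\delta<1/N$. By (8), each of the remaining $N-1$ steps changes the slope by $o_{\mathbb P}(1)$. Lemma C.2 concludes the proof as before. ∎

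## Appendix D. Proof of Theorem 3.5

### D.1 The case $\ell=\infty$

The measure $\mu$ is deterministic. By Lemma C.1, the field $F$ is deterministic and does not depend on $y$. Hence $\Gamma$ is deterministic.

Exchanging $x$ and $x_0$ is the isometry $\iota[y,s,u]=[y+u,s,-u]$, and $v\circ\iota=-v$. If $\gamma$ is symmetric, then $\iota$ preserves $\mu$, so $-F\circ\iota$ is also a stationary solution. By uniqueness, $F([y,s,0])=0$. Therefore $u\equiv0$. ∎

### D.2 Full support for $\ell<\infty$

We may assume $M<\infty$. Indeed, when $q=\infty$ we have $\Gamma=\Pi F(0)$, so both claims in (b) for finite $M$ imply those for $M=\infty$.

The idea is that training points placed along a ray force the trajectory to follow that ray. Fix $|c_*|\le M$, and put
$$U=\{|y|<S^{-2},\ -1<s<2S+1,\ |u|<M(2S+1)\}.$$
Let $\chi\in C_c^\infty(U)$ equal $1$ near the segment $\{[0,s,sc_*]:0\le s\le2S\}$, with $|\nabla^i\chi|\le CS^{2i}$.

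**Lemma D.1.** *Given $S,K,\delta$ and an upper bound on $\rho$, there are $J$ and $r>0$ with the following property. Put $s_j=2Sj/J$ and $\zeta_j^*=[0,s_j,s_jc_*]$ for $1\le j\le J$. Suppose that $F$ solves (3) in $U$, that $\|F\|_{H^k(U)}\le K$, and that $\mu|_U$ consists of $J$ unit atoms, with the $j$th within distance $r$ of $\zeta_j^*$. Then $|c(2S)-c_*|\le\delta$ for every $q$.*

*Proof.* First suppose that the atoms are exactly the points $\zeta_j^*$, and write $A_j=A(\zeta_j^*)$. The constants below do not depend on $J$.

Let $P(z)=-\sum_jA_j|z-\zeta_j^*|$. Testing (3) gives $P(z)=-\langle F,\chi\,|z-\cdot|\rangle$ componentwise, so $P$ is bounded on $U$. Thus $F-P$ is bounded and polyharmonic in $U$. It is therefore bounded in $C^2$ on compact subsets.

Put $g(s)=F([0,s,sc_*])-c_*$ on $[-\frac12,2S+\frac12]$. The restriction of $P$ to this line is piecewise linear. With $b=|[0,1,c_*]|\ge1$, we obtain
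$$g''=O(1)-2b\sum_jA_j\delta_{s_j},\qquad g(s_j)=-\rho A_j .$$
Moreover $|g'|\le C$ at the two endpoints, since $F$ is polyharmonic near them.

Let $\phi$ be piecewise linear, constant on the two end intervals, with $\phi(s_j)=A_j/|A_j|$. Set $\phi(s_j)=0$ if $A_j=0$. The map $A\mapsto A/|A|$ is monotone, so
$$\int\phi'\cdot g'=-\frac{\rho J}{2S}\sum_j\big(\phi(s_{j+1})-\phi(s_j)\big)\cdot(A_{j+1}-A_j)\le0 .$$
Integration by parts gives $\int\phi\cdot g''\ge-C$. Hence $\sum_j|A_j|\le C$.

It follows that $F$ is $C$-Lipschitz on $\{y=0,\ 0\le s\le2S,\ |u|\le Ms\}$, and that $\sum_j|g(s_j)|\le C$. These two facts give $\sup_{[0,2S]}|g|\le CJ^{-1/2}$. Since $\Pi c_*=c_*$, Grönwall's inequality in (4) yields $|u(s)-sc_*|\le CJ^{-1/2}$ on $[0,2S]$. Fix $J$ so that the error in $c(2S)$ is at most $\delta/2$.

Suppose that no $r>0$ works for this $J$, and take counterexamples with $r\to0$. Their coefficients $A_j$ are bounded, as one sees by testing with bumps. Along a subsequence, the coefficients, $\rho$ and $q$ converge, and the fields converge uniformly and weakly in $H^k(U)$. The limit has its atoms exactly at the points $\zeta_j^*$. Lemma C.3(a) then contradicts the bound $\delta/2$. ∎

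We now work in the reference model, where $\nu=1$. Fix $\delta\le\frac12$ and take $S$ large. Let $F^\circ$ be the rescaled fit to the first $n-J$ points, with $J$ chosen below. Consider the event that

- $Y$ is at distance at least $r_0$ from the boundary of the cube;
- $F^\circ$ is $S$-regular with $p=d+1$;
- none of the first $n-J$ points lies in $U$.

The last condition fails with probability $O(S^{1-2d})$. By Lemma B.3, we can choose $r_0$ and $S$, independently of $J$, so that the event has probability at least $\frac12$ for large $n$.

Suppose in addition that, for each $j$, the $j$th of the remaining $J$ points lies within $r$ of $\zeta_j^*$. By linearity, $F_n-F^\circ$ is the spline with labels $0$ at the old points and $v-F^\circ$ at the new ones. These labels are interpolated by a function $H\in C_c^\infty(U)$ equal to $\chi\,(c_*-F^\circ)$ plus $J$ bumps. The bumps have total norm at most one if $r$ is small in terms of $J$ and $S$. By (6), $\|H\|\le CS^{4k}$. Lemma A.1 now gives
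$$\mathcal E_{F_n}(|y|<t)\le2t^{d+1}+CS^{8k}\le t^{9k}\qquad(t\ge S).$$

Thus $F_n$ is $S$-regular with $p=9k$. By (6), $\|F_n\|_{H^k(U)}\le K$, where $K$ depends on $S$ but not on $J$. Choose $J$ and $r$ by Lemma D.1, decreasing $r$ if necessary. Together with Lemma C.3(b), this gives, for large $S$,
$$|\widehat X_1-Y-c_*|\le(2+4M)\delta .$$

By thickness, the last $J$ points take the required positions with conditional probability at least $(a/n)^J$. Any ordered $J$-tuple of distinct indices can play their role. The corresponding events are disjoint, because $U$ contains exactly these points, one near each $\zeta_j^*$. The displayed inequality therefore holds with probability at least $a^J/2-o(1)$.

By Theorem 3.4, $\mathsf Q(\gamma)$ charges the closed ball of radius $(2+4M)\delta$ around $c_*$. Since $\delta$ was arbitrary, $c_*$ lies in its support. ∎

### D.3 The limit is not purely atomic

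Let $\Gamma(y)$ be the limiting slope when the first coordinate $0$ in (4) is replaced by $y$. It exists for all $y$, by Lemma B.4 and (8). We show that $\Gamma(\cdot)$ is almost surely locally Lipschitz. For $q=\infty$ this is immediate, so assume $q<\infty$.

Fix $R\ge\max(M,1)$. The projection of $\mu$ to $(y,s)$ is a homogeneous Poisson process. Almost surely, for all large $s$, its points in $\{|y|\le R+2,\ |s'-s|\le2\}$ number at most $s^{1/12}$ and are $s^{-2/3}$-separated. This follows from the Borel–Cantelli lemma over unit intervals, since a close pair has probability $O(s^{-2(d+1)/3})$.

Let $\zeta=[y,s,u]$ with $|y|\le R$, $|u|\le Ms$ and $s$ large. Test (3) with a bump of radius $s^{-2/3}/2$ at an atom within distance one of $\zeta$. By (7), that atom has
$$|A|\le Cs^{1/3}s^{-(d+2)/2}+Cs^{-2k}\le Cs^{-7/6}.$$
Hence $\mathcal Le=A\mu-\mathcal Lv$ has total variation at most $Cs^{-13/12}$ on the unit ball around $\zeta$. Subtract from $e$ the convolution of this restricted measure with $-|\cdot|$. The remainder is polyharmonic in the ball and, by (7), is bounded by $Cs^{-13/12}$. Thus $e$ is $Cs^{-13/12}$-Lipschitz near $\zeta$.

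Let $W$ be the distance between the slopes of the trajectories at $y$ and $y'$. Since $\Pi$ is $1$-Lipschitz, (8) gives, at large times,
$$W'\le Cs^{-13/12}\Big(\frac{|y-y'|}s+W\Big)\qquad\text{or}\qquad W_{j+1}\le W_j+\frac{C(jq)^{-13/12}}{j+1}\big(|y-y'|+jq\,W_j\big).$$
The coefficients are integrable in the first case and summable in the second. On bounded time intervals, $F$ is Lipschitz. Grönwall's inequality proves that $\Gamma(\cdot)$ is locally Lipschitz.

Now suppose that $\mathsf Q(\gamma)$ is carried by a countable set. By stationarity and Fubini's theorem, almost surely $\Gamma(y)$ lies in that set for almost every $y$. The gradient of a Lipschitz map vanishes almost everywhere on each level set. Hence $\Gamma(\cdot)$ is constant in $y$. Its value is then a translation-invariant function of the Poisson process, and so it is deterministic by ergodicity. This contradicts D.2. ∎

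## Appendix E. Proof of Theorem 3.6

By Theorem 3.4, it suffices to show that the limiting law differs from $\mathbb P_1$. Let $\Lambda$ be the probability measure proportional to
$$\sum_{j\ge0}2^{-j(d+1/2)}\sum_{c\in2^{-j}\mathbb Z^d}e^{-|c|^2}\delta_c .$$
The $j$th term has mass $O(2^{-j/2})$. The measure $\Lambda$ is purely atomic, sub-Gaussian and thick.

(a) Let $X_0$ be uniform on the unit cube, and let $V\sim\Lambda$ be independent of it. The limiting law is $\mathbb P_0*\mathsf Q(\Lambda)$. By Theorem 3.5, $\mathsf Q(\Lambda)$ is either a point mass or not purely atomic. It therefore differs from the laws of $V$ and of $\Pi V$. Convolution with $\mathbb P_0$ is injective, because its characteristic function is nonzero on a dense set. This proves (a).

(b) Let $P$ be a mixture of a finitely supported law and $\Lambda$, with positive weight on $\Lambda$. Such laws are thick, purely atomic, sub-Gaussian and $W_1$-dense. Let $\mathcal A$ be the set of atoms of $P$. For the target $P$ and either coupling, Theorem 3.5(b) shows that the limiting law gives $\mathcal A$ the mass
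$$\int\mathsf Q(\gamma_y)(\mathcal A-y)\,\mathbb P_0(dy)<1 .$$
So the limiting law is not $P$.

Put $P_r=P*N(0,r^2\mathrm{Id})$ for $r\le1$. These laws have uniformly bounded moments. They are uniformly thick, because the added noise has norm at most one with probability bounded below. The explicit formulas for $\gamma_y$ show that, as $r\to0$, the couplings converge in the sense required at the start of Appendix B.

Suppose that the limiting law for the target $P_{r_j}$ equals $P_{r_j}$ along some sequence $r_j\to0$. Choose $j(n)\to\infty$ slowly. The output law at sample size $n$, for the target $P_{r_{j(n)}}$, then converges to $P$. By Theorem 3.4 for $n$-dependent couplings, it also converges to the limiting law for the target $P$, which is not $P$. This is a contradiction.

Hence the sampler is inconsistent for $P_r$ for all sufficiently small $r>0$. These Gaussian mixtures are $W_1$-dense. ∎
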